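# $O(m\log m)$ PARAMETRIC SIMPLEX PIVOTS FROM A SHORTEST PATH TREE SUFFICE FOR THE UNCAPACITATED MINIMUM COST NETWORK FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem $\min(cx : Ax=b,\ x\ge 0)$ on a network with $m+1$ vertices, $n$ edges and real data. Suppose that it is feasible and that a spanning tree of shortest paths into a root is given. We show that a parametric dual simplex algorithm leads from this tree to an optimal basis in at most $\min(3m\log_2(m+1),\ n-m)$ pivots, each of which removes an edge of negative flow. The best earlier bound known to us is $O(m^2\log m)$, and $m$ pivots can be necessary. The pivots are computed in strongly polynomial time. They are guided by an optimal basis found beforehand, which the earlier pivot rules do not need. We also give a rule that needs no such guidance and reaches a shortest path tree, when one exists, from any dual feasible basis in $O(m\log m)$ pivots.

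---

Our subject is the uncapacitated minimum cost network flow problem

$$\begin{aligned}&\text{Minimize} && cx\\ &\text{Subject to} && Ax=b\\ & && x\ge 0.\end{aligned}\tag{1}$$

Here $A$ is the $m\times n$ incidence matrix of a connected directed graph, with the row of a root vertex deleted. The vectors $b$ and $c$ are real.

Orlin (1983) used the scaling technique of Edmonds and Karp (1972) to deform a shortest path problem into (1). For integral $b$, his parametric algorithm makes at most $mb^*$ dual pivots, where $b^*$ counts the ones in a binary representation of $b$. Orlin (1985) obtained $O(m^3\log m)$ pivots, and Orlin, Plotkin and Tardos (1993) obtained $O(m^2\log m)$, both in the present notation. Armstrong and Jin (1997) improved the running time for capacitated networks. For special cases that include the shortest path problem, Adler and Cosares (1990) gave a dual method with at most $\min(m(m+1)/2,\ n-m)$ pivots. We know of no earlier subquadratic bound in $m$ for (1), even on the length of a shortest sequence of dual pivots.

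Our main result, Theorem 3, is that if (1) is feasible, then

$$\min\big(3m\log_2(m+1),\ n-m\big)$$

parametric pivots suffice from any spanning tree of shortest paths into the root. Each of them is also an ordinary dual simplex pivot for (1). The first bound is within a logarithmic factor of the best possible. The second is the Hirsch bound for the dual polyhedron.

The pivots are constructed backwards from an optimal basis, which we compute by the non-simplex algorithm of Orlin (1993). Theorem 3 therefore improves the number of pivots that a strongly polynomial rule can guarantee. It does not give a faster way to solve (1).

Theorem 1 uses no advance information. Orlin (1983) restores strong feasibility in at most $mt$ pivots, where $t\le m$ is a parameter recalled in Section 3, and we lower this to $m(1+\ln t)$. It follows that the dual polyhedron has diameter $O(m\log m)$ whenever every vertex has a directed path to the root. For general networks, Borgwardt, Finhold and Hemmecke (2014) proved the diameter bound $\min(mn,\ (m+1)^3/6)$, and the examples of Balinski (1984) have quadratic diameter.

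## 2. Preliminaries: Dual Feasible Trees and Reversible Pivots

Let $G=(V,E)$ be the graph of $A$, with $V=\{0,\dots,m\}$ and root $0$. The edge $(i,j)$ has tail $i$ and head $j$, and $(Ax)_i$ is the flow out of $i$ minus the flow into $i$. The bases of $A$ are the spanning trees of $G$, which we simply call trees. For a vector $d$ and a set $S\subseteq V-\{0\}$, we write $d(S)=\sum_{i\in S}d_i$.

For an edge $e$ of a tree $T$, let $S(T,e)$ be the vertex set of the component of $T-e$ that does not contain $0$. The edge $e$ is *upward* if its tail is in $S(T,e)$, and *downward* otherwise. The basic solution of $Ax=d$ has

$$x_e=\begin{cases}d(S(T,e))&\text{if $e$ is upward,}\\ -d(S(T,e))&\text{if $e$ is downward.}\end{cases}\tag{2}$$

The tree is *feasible for $d$* if these flows are nonnegative. Equivalently, some nonnegative solution of $Ax=d$ is supported on $T$.

We use the colors of Orlin (1983). An edge of a feasible tree is *green* if its flow is positive. An edge of zero flow is *red* if it is upward and *yellow* if it is downward. A feasible tree without red edges is *strongly feasible* in the sense of Cunningham (1976).

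The *potentials* $\pi$ of $T$ are determined by $\pi_0=0$ and the requirement that the reduced cost $\bar c_{ij}=c_{ij}-\pi_i+\pi_j$ vanish on $T$. The tree is *dual feasible* if $\bar c\ge0$, and *optimal for $d$* if it is also feasible for $d$. The dual of (1) maximizes $b\pi$ over

$$P=\{\pi:\ \pi_0=0,\ \ \pi_i-\pi_j\le c_{ij}\text{ for all }(i,j)\in E\}.$$

A *shortest path tree* is a dual feasible tree all of whose edges are upward. Its potentials are the distances to $0$. Such a tree exists if and only if every vertex has a directed path to $0$ and no directed cycle has negative cost.

Let $T$ be dual feasible, let $e\in T$, and let $S=S(T,e)$. Among the edges that cross between $S$ and $V-S$ in the direction opposite to $e$, choose an edge $e'$ of least reduced cost. Replacing $T$ by $T-e+e'$ is a *pivot on $e$*. It is a *dual simplex pivot for $d$* if the flow (2) on $e$ is negative.

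**LEMMA 1.** *Let $T'=T-e+e'$ be obtained by a pivot on $e$. Then $T'$ is dual feasible, $S(T',e')=S$, and $T$ can be obtained from $T'$ by a pivot on $e'$. A dual simplex pivot for $d$ does not decrease $d\pi$.*

PROOF. Since $T'-e'=T-e$, we have $S(T',e')=S$. Let $\delta=\bar c_{e'}\ge0$. The potentials on $S$ fall by $\delta$ if $e$ is upward and rise by $\delta$ if $e$ is downward. The other potentials do not change.

Reduced costs therefore fall by $\delta$ on the edges that cross in the direction of $e'$, and they remain nonnegative by the choice of $e'$. They rise by $\delta$ on the edges that cross in the direction of $e$, so $e$ still has least reduced cost among those edges. This proves the first assertion. By (2), the change in $d\pi$ is $-\delta x_e$. □

Replacing $(A,b)$ by $(-A,-b)$ gives the *reversed network*. Flows, reduced costs and pivots are the same there. Upward and downward are interchanged, and so are red and yellow.

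## 3. Dual Pivoting to Eliminate Red Edges

Let $T$ be an optimal tree for (1). A pivot on a red edge leaves the flow unchanged, so the green edges are fixed throughout this section. We call the components of the green forest *blocks*, counting isolated vertices as blocks. When the blocks are contracted, the red and yellow edges form a tree rooted at the block of $0$. Degrees and paths in this section refer to this contracted tree.

A block other than the root block is a *source* if its in-degree is $0$, and is *plain* if its in-degree is $1$. Thus a block is a source exactly when the edge joining it to its parent is red and no edge joining it to a child is red. The sources therefore correspond to the minimal red edges of Orlin (1983). A deepest red edge has a source at its tail, so $T$ is strongly feasible if and only if it has no source.

The *territory* $Z(s)$ of a source $s$ consists of $s$ and all blocks reachable from $s$ by a directed tree path whose blocks after $s$ are all plain. The *weight* $w(s)$ is the number of red or yellow edges with tail in $Z(s)$.

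Every tree edge with head in $Z(s)$ has its tail in $Z(s)$, and the root block is not in $Z(s)$. Hence the tree path from $s$ to the root block leaves $Z(s)$ along an edge directed toward the root. We call this red edge the *exit* of $s$. Its head is not plain, since otherwise the head would belong to $Z(s)$.

### Pivoting at the Lightest Source

(3.1) If there is no source, stop. Otherwise begin a *stage* by choosing a source $s$ of least weight.

(3.2) Let $e$ be the exit of $s$. If no edge of $G$ enters $S(T,e)$, stop and report that no strongly feasible tree exists. Otherwise pivot on $e$.

(3.3) If the head of the entering edge was a source, go to (3.1). Otherwise go to (3.2) with the same $s$.

Measuring progress by degrees is in the spirit of the signature method of Balinski (1985). The saving comes from the choice in (3.1). We write $H_t=1+\frac12+\dots+\frac1t$.

**THEOREM 1.** *Let $T$ be an optimal tree for (1) with $t\ge 1$ sources. After at most $mH_t\le m(1+\ln t)$ pivots, procedure (3) either reaches a strongly feasible optimal tree or correctly reports that there is none.*

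PROOF. Suppose first that the procedure stops in (3.2), and let $S=S(T,e)$. Then $b(S)=0$ by (2), and no edge enters $S$. Every feasible flow is therefore zero on the edges leaving $S$. In any tree, the path from a vertex of $S$ to $0$ uses one of these edges as an upward edge. Hence every feasible tree has a red edge.

To count the pivots we prove three statements.

(4.1) No pivot creates a source.

(4.2) The weights of the sources sum to at most $m$.

(4.3) A pivot that does not end its stage decreases $w(s)$.

These statements suffice. By (4.1) and (3.3), each completed stage lowers the number of sources by one. A stage that begins with $k$ sources begins with $w(s)\le m/k$, by (4.2). The weight is always positive because it counts the exit. By (4.3), the stage therefore has at most $m/k$ pivots. Summing over $k\le t$ gives $mH_t$.

For (4.1), the only block whose in-degree falls is the head of the exit. This block is not plain, so either it is the root block or its in-degree was at least two.

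For (4.2), start at a block of $Z(s)$ and repeatedly follow the unique entering tree edge backwards. This walk ends at $s$. Thus distinct sources have disjoint territories, and no edge is counted twice.

For (4.3), let $T'=T-e+e'$ and $S=S(T,e)$. No edge of $T'$ leaves $S$, so directed paths from $s$ in $T'$ stay in $S$ and use only edges of $T-e$. The head of $e'$ was not a source, so it is not plain in $T'$. The other blocks in $S$ keep their in-degrees. Hence the new territory of $s$ is contained in the old one. Every edge counted by the new weight was therefore counted by the old weight, while $e$ is no longer counted. □

## 4. Dual Pivoting Backwards from a Target Tree

In this section we assume that every vertex of $G$ has a directed path to $0$. Then some edge leaves every nonempty subset of $V-\{0\}$, so a pivot on a downward edge is always possible.

Fix a dual feasible tree $T^*$. We will pivot from $T^*$ to a shortest path tree. The reversed sequence is to be parametric, and for this we must restrict the order in which the edges of $T^*$ are removed.

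A vertex is *settled* in a tree $T$ if its tree path to $0$ has only upward edges. In particular, $0$ is settled. A *frontier edge* is a downward edge with a settled tail. A downward edge nearest to the root is a frontier edge, so a dual feasible tree without frontier edges is a shortest path tree. An edge is *foreign* if it does not belong to $T^*$.

### Backward Pivoting

(5.0) Let $T=T^*$.

(5.1) If $T$ has no frontier edge, stop. Otherwise begin a *round* by choosing a frontier edge $e$.

(5.2) Pivot on $e$. Let $T$ be the new tree, and let $u$ be the tail of the entering edge.

(5.3) If $u$ is unsettled and is the tail of three foreign edges of $T$, then two of these edges are downward. Let $e$ be one of the two for which $|S(T,e)|$ is smallest, and go to (5.2). Otherwise go to (5.1).

The *simple version* of (5) always goes from (5.2) directly to (5.1). Its analysis rests on the observation that an edge with a settled tail cannot return. Borgwardt, Finhold and Hemmecke (2014) use the same observation, and the resulting bound is that of Adler and Cosares (1990) for shortest paths.

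Step (5.3) prevents a vertex from collecting many edges that would later become frontier edges. Passing on an excess of out-degree in this way resembles the method of Brodal and Fagerberg (1999) for maintaining orientations of sparse graphs.

Let $U_0=T^*,U_1,U_2,\dots$ be the trees produced. We use the following notation.

- $e_k$ and $e'_k$ are the edges that leave and enter at pivot $k$, so $U_k=U_{k-1}-e_k+e'_k$.
- $S_k=S(U_{k-1},e_k)=S(U_k,e'_k)$.
- $R_k$ is the set of vertices settled in $U_k$.

**THEOREM 2.** *Suppose that every vertex has a directed path to $0$ and that $T^*$ is dual feasible. Procedure (5) reaches a shortest path tree in at most $3m\log_2(m+1)$ pivots, and its simple version does so in at most $n-m$ pivots. In both versions, every pivot $k$ satisfies*

$$R_{k-1}\subseteq R_k,\tag{6}$$

$$U_k\text{ contains every edge of }T^*\text{ whose tail is not in }R_{k-1}.\tag{7}$$

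PROOF. The edge $e_k$ is downward, so $S_k$ contains no vertex of $R_{k-1}$. The vertices of $R_{k-1}$ therefore keep their tree paths to $0$, which proves (6). The edge $e'_k$ is upward and has its tail in $S_k$. Consequently,

$$\text{once $v$ is settled, no edge with tail $v$ enters the tree.}\tag{8}$$

An edge of $T^*$ that is missing from $U_k$ was removed at some pivot $\ell\le k$. Step (5.3) selects only foreign edges, so this edge was a frontier edge of $U_{\ell-1}$. Its tail lies in $R_{\ell-1}\subseteq R_{k-1}$. This proves (7).

In the simple version every leaving edge has a settled tail. By (8), the leaving edges are distinct and none of them is in the final tree. Thus there are at most $n-m$ pivots.

For the full version we prove three further statements. The last two give the bound.

(9.1) Each vertex outside $R_{k-1}$ is the tail of at most two foreign edges of $U_{k-1}-e_k$.

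(9.2) There are at most $3m$ rounds.

(9.3) Each round has at most $\log_2(m+1)$ pivots.

We prove (9.1) by induction. It holds for $k=1$ because $U_0$ has no foreign edges. Suppose it holds for $k$. Among the vertices outside $R_k$, only the tail $u$ of $e'_k$ can be the tail of more than two foreign edges of $U_k$. If this does not happen, (9.1) holds for $k+1$ whichever edge is removed next. If it does happen, then $u$ has exactly three such edges. One of them is $e'_k$, which joins $u$ to its parent. The other two are therefore downward, as asserted in (5.3). One of these two is chosen as $e_{k+1}$, so (9.1) again holds for $k+1$.

For (9.2), charge each round to the tail of the frontier edge with which it begins. Let $U_k$ be the first tree in which the vertex $v$ is settled. From then on, $v$ keeps its path to $0$ and, by (8), receives no new outgoing edge. The number of rounds charged to $v$ is therefore at most the number of downward edges of $U_k$ with tail $v$.

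Let $a_v$ be the out-degree of $v$ in $T^*$. If $k=0$, which is the case for $v=0$, there are at most $a_v$ such edges. If $k\ge1$, they all lie in $U_{k-1}-e_k$, since $e'_k$ is upward. As $v\notin R_{k-1}$, there are at most $a_v+2$ of them by (9.1). The number of rounds is thus at most $\sum_v a_v+2m=3m$.

For (9.3), suppose that pivots $k$ and $k+1$ belong to the same round. In $U_k$, the set $S_k$ consists of $u$ and its descendants. The two downward edges compared in (5.3) cut off disjoint subsets of $S_k-\{u\}$, and $S_{k+1}$ is a smallest of the two. Hence

$$|S_k|+1\ \ge\ 2\,(|S_{k+1}|+1).$$

All these sets have between $1$ and $m$ elements. A round of $p$ pivots therefore has $2^p\le m+1$. □

## 5. The Parametric Algorithm

Suppose now that (1) is feasible and that $T^0$ is a shortest path tree. Like Orlin (1983), we solve a family of problems

$$\begin{aligned}&\text{Minimize} && cx &&\qquad L(\theta)\\ &\text{Subject to} && Ax=b+g(\theta)\\ & && x\ge 0,\end{aligned}$$

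where $g$ is nondecreasing and $g(0)=0$. Our function $g$ comes from the order in which procedure (5) settles the vertices.

### Preparation

(10.1) Add an infinitesimal $\varepsilon>0$ to the cost of each edge outside $T^0$. Use these costs in the next two steps.

(10.2) Compute an optimal tree for $b$. Apply procedure (3) in the reversed network to obtain an optimal tree $T^*$ without yellow edges. Let $x^*$ be its flow.

(10.3) Apply to $T^*$ the version of (5) that has the smaller bound in Theorem 2. Let $U_0,\dots,U_N$ be the resulting trees.

Procedure (3) cannot fail in (10.2), because some edge of $G$ leaves every nonempty subset of $V-\{0\}$.

The perturbed costs are pairs of numbers, compared lexicographically. A dual feasible tree or a pivot for these costs is therefore also one for $c$. The only purpose of the perturbation is to make $T^0$ the unique shortest path tree. It does so because all shortest path trees have the same potentials, and every edge outside $T^0$ now has positive reduced cost for those potentials. Hence $U_N=T^0$.

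Let $r_k=|R_k|$ and $r_{-1}=0$, so that $r_N=m+1$. By (6), we can order the vertices so that each $R_k$ consists of the first $r_k$ of them. For $\theta=0,1,\dots,m+1$, let $X_\theta$ be the set of the first $\theta$ vertices, and define

$$g_j(\theta)=\sum\big(x^*_{ij}:\ (i,j)\in T^*,\ i\in X_\theta\big),\qquad j=1,\dots,m.\tag{11}$$

Extend $g$ linearly between consecutive integers. Since $x^*\ge0$, each $g_j$ is nondecreasing, and $g(0)=0$.

**LEMMA 2.** *For $k=0,\dots,N$, the tree $U_k$ is optimal for $L(\theta)$ whenever $r_{k-1}\le\theta\le r_k$.*

PROOF. The tree $U_k$ is dual feasible by Lemma 1. By convexity, it suffices to prove feasibility for integral $\theta$.

Obtain $x^\theta$ from $x^*$ by setting the flow to zero on every edge with tail in $X_\theta$. For $i=1,\dots,m$, let $h_i$ be the total flow of $x^*$ on the edges with tail $i$ if $i\in X_\theta$, and let $h_i=0$ otherwise. Then $A(x^*-x^\theta)=h-g(\theta)$, and so

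$$b+g(\theta)=Ax^\theta+h.\tag{12}$$

The flow $x^\theta$ is supported on $U_k$. This is clear for $k=0$. For $k\ge1$ it follows from (7), because $X_\theta\supseteq R_{k-1}$.

Since $X_\theta\subseteq R_k$, each vertex $i$ with $h_i>0$ has a directed path to $0$ in $U_k$. Add to $x^\theta$ a flow of $h_i$ along each of these paths. By (12), the result is a nonnegative solution of $Ax=b+g(\theta)$ supported on $U_k$. □

For $\theta=m+1$, equation (12) reads $b+g(\theta)=h\ge0$. Thus the first problem of the family is a shortest path problem.

### Forward Pivoting

(13.0) Let $\theta=m+1$ and $k=N$. The current tree is $U_N=T^0$.

(13.1) Lower $\theta$ to $r_{k-1}$, unless it already has this value. If $k=0$, stop.

(13.2) Pivot $e'_k$ out and $e_k$ in, obtaining $U_{k-1}$. Decrease $k$ by one and go to (13.1).

**THEOREM 3.** *Suppose that (1) is feasible and that $T^0$ is a shortest path tree. After the preparation (10), algorithm (13) passes from $T^0$ to an optimal tree for (1) in at most*

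$$\min\big(3m\log_2(m+1),\ n-m\big)$$

*pivots. Moreover, the following hold.*

*(a) The current tree is always optimal for $L(\theta)$, and each leaving edge is red for $L(\theta)$.*

*(b) Each leaving edge has strictly negative flow for $b$. Thus every pivot is a dual simplex pivot for (1), and $b\pi$ never decreases.*

*(c) Steps (10) to (13) take $O(m\log m\,(n+m\log m))$ arithmetic operations in all.*

PROOF. Step (13.2) is a pivot by Lemma 1. The last tree is $T^*$, and Theorem 2 bounds the number $N$ of pivots.

The first part of (a) is Lemma 2. The pivot from $U_k$ to $U_{k-1}$ occurs at $\theta=r_{k-1}$, where both trees are feasible for $d=b+g(\theta)$. By (2), the upward edge $e'_k$ has flow $d(S_k)$ in $U_k$, and the downward edge $e_k$ has flow $-d(S_k)$ in $U_{k-1}$. Hence $d(S_k)=0$, and $e'_k$ is red. This proves (a).

Since $g\ge0$, it follows that

$$b(S_k)\le0\qquad\text{for }k=1,\dots,N.\tag{14}$$

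Procedure (5) does not refer to $b$, and our derivation of (14) used only that $T^*$ is feasible for $b$. Therefore (14) holds, with the same sets $S_k$, for every right hand side for which $T^*$ is feasible.

Now $T^*$ has no yellow edges, so all its downward edges have positive flow. By (2), it remains feasible when a sufficiently small $\eta>0$ is added to every component of $b$. Hence $b(S_k)+\eta|S_k|\le0$. The flow $b(S_k)$ on $e'_k$ is thus negative, and (b) follows from Lemma 1.

For (c) we use the algorithm of Orlin (1993). It finds an optimal flow and optimal potentials for (1) in $O(m\log m\,(n+m\log m))$ operations. It only adds, subtracts and compares costs, so it applies to the pairs in (10.1).

An optimal tree is then obtained in $O(mn)$ operations in the usual way. First shift flow around circuits of the support, which have zero cost, until the support is a forest. Then repeatedly shift the potentials of a component not containing $0$ until an edge to another component has zero reduced cost, and add that edge to the forest.

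Procedures (3), (5) and (13) make $O(m\log m)$ pivots by Theorems 1 and 2. Each pivot, including the choice of the leaving edge, takes $O(n)$ operations. Finally, (11) takes $O(m^2)$ operations. □

### Obtaining the Initial Tree

If some vertices have no directed path to $0$, one may add the customary artificial edges $(i,0)$ of large cost. Theorem 3 then applies to the enlarged network. Otherwise no edge is added. The initial tree can itself be found with few pivots, and without advance information.

**COROLLARY 1.** *Suppose that every vertex has a directed path to $0$. From any dual feasible tree, procedure (3), applied to the reversed network with $b=0$, reaches a shortest path tree in at most $mH_m$ pivots. Each is a dual simplex pivot for the shortest path problem with right hand side $(1,\dots,1)$. Consequently, if $P$ is nonempty, its diameter is at most $2mH_m$.*

PROOF. For $b=0$, every dual feasible tree is optimal and every downward edge is yellow. As in (10.2), the procedure cannot fail. By Theorem 1, it ends with no downward edges after at most $mH_m$ pivots. It pivots only on edges that are downward in $G$, and by (2) these have negative flow for $(1,\dots,1)$.

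Every extreme point of $P$ is the potential vector of a dual feasible tree. Consecutive trees share $m-1$ edges, so their extreme points are equal or adjacent. All shortest path trees give the same extreme point, and every other extreme point is within distance $mH_m$ of it. □

The corollary covers every nonempty bounded $P$, since $G$ is then strongly connected. These are the alcoved polytopes, also called polytropes.

### On the Sharpness of the Bounds

Let $G$ have the edges $(0,i)$ and $(i,0)$ for $i=1,\dots,m$, all of cost $1$, and let every $b_i=-1$. The shortest path tree and the only feasible tree are disjoint. Hence $m=n-m$ pivots are necessary. The second bound of Theorem 3 is attained here, and the first cannot be improved by more than a factor $O(\log m)$.

Some restriction on the initial tree is also necessary. Balinski (1984) showed that, for suitable costs, the dual polyhedron of a $p\times q$ transportation problem has extreme points $\pi'$ and $\pi''$ at distance $(p-1)(q-1)$. Choose $b$ so that $\pi''$ is the unique maximizer of $b\pi$. The set $\{\pi\in P: b\pi\ge b\pi'\}$ is then bounded. Add the missing edges $(i,0)$, with costs so large that their constraints are slack on this set.

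The enlarged network has a shortest path tree. However, dual simplex pivots starting at $\pi'$ never leave the bounded set, so they never use an added edge. At least $(p-1)(q-1)$ of them are needed, which is about $m^2/4$ when $p=q$.

### Concluding Remarks

Two questions remain open. The first is whether the factor $\log m$ is necessary in Theorem 3 or in Corollary 1. The second is whether a rule that does not first solve (1) can come close to the bound of Theorem 3. Corollary 1 gives such a rule for shortest paths. For general $b$, we have not improved the bound of Orlin, Plotkin and Tardos (1993) within that more restricted class of rules.

## REFERENCES

Adler, I. and S. Cosares (1990). Advantageous properties of dual transhipment polyhedra. *SIAM Journal on Discrete Mathematics* 3, 157–167.

Armstrong, R. D. and Z. Jin (1997). A new strongly polynomial dual network simplex algorithm. *Mathematical Programming* 78, 131–148.

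Balinski, M. L. (1984). The Hirsch conjecture for dual transportation polyhedra. *Mathematics of Operations Research* 9, 629–633.

Balinski, M. L. (1985). Signature methods for the assignment problem. *Operations Research* 33, 527–536.

Borgwardt, S., E. Finhold and R. Hemmecke (2014). Quadratic diameter bounds for dual network flow polyhedra. arXiv:1408.4184.

Brodal, G. S. and R. Fagerberg (1999). Dynamic representations of sparse graphs. *Algorithms and Data Structures (WADS)*, Lecture Notes in Computer Science 1663, 342–351.

Cunningham, W. H. (1976). A network simplex method. *Mathematical Programming* 11, 105–116.

Edmonds, J. and R. M. Karp (1972). Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* 19, 248–264.

Orlin, J. B. (1983). A polynomial-time parametric simplex algorithm for the minimum cost network flow problem. Working Paper 1484-83, Sloan School of Management, MIT.

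Orlin, J. B. (1985). Genuinely polynomial simplex and non-simplex algorithms for the minimum cost flow problem. Report OS-R8504, CWI, Amsterdam.

Orlin, J. B. (1993). A faster strongly polynomial minimum cost flow algorithm. *Operations Research* 41, 338–350.

Orlin, J. B., S. A. Plotkin and É. Tardos (1993). Polynomial dual network simplex algorithms. *Mathematical Programming* 60, 255–276.
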